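# HARV: HArmonic Random-swap Verification for Non-Linear Top-$K$ Subset Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit problem in which an agent picks $K$ of $N$ arms in each round and sees only a joint reward, an unknown non-linear function of the rewards of the chosen arms. Let $U$ be the bi-Lipschitz constant of the expected reward, and let $J$ be the sum of the inverse gaps of the arms. The DART algorithm of Agarwal, Aggarwal, Quinn and Umrawal has regret $O(U^3K^2J\log(NT))$ over $T$ rounds. We give a polynomial-time algorithm, HArmonic Random-swap Verification (HARV), with regret

$$O\big(U\log(e\min\{U,K,N-K\})\,J\log T+U^3J\log(UJ)\big).$$

HARV is told neither $U$ nor the gaps. We prove that the coefficient of $J\log T$, including its logarithmic factor, is optimal up to a universal constant. We also prove that the horizon-free term is necessary up to logarithmic factors. The same algorithm improves the gap-free bound of DART by a factor of $K$.

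## 1 Introduction

We consider an agent that repeatedly assembles a set of $K$ items from a pool of $N$ and learns only how well the whole set performed. A retailer sees the revenue of a bundle, and a storage system sees the delay of a request sent to several servers. In such applications a better item improves any set, but the size of the improvement depends on the other items. Linear regression therefore cannot recover the values of the items, and there are too many sets to treat each as a separate arm.

Agarwal et al. (2021) showed that this ordering property, together with a bi-Lipschitz condition with constant $U$, permits logarithmic regret. Their main theorem bounds the regret of DART by

$$O\Big(\sum_{i>K:\ \Delta_i\ge\lambda}\frac{U^3K^2\log(NT)}{\Delta_i}+UKT\lambda\Big),\tag{1}$$

where $\Delta_i$ is the gap of arm $i$ and $\lambda$ is a resolution parameter. Tuning $\lambda$ gives $O(U^2K\sqrt{NKT\log(NT)})$. We determine what should replace the factor $U^3K^2$.

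HARV finds a candidate set with modest confidence and then verifies it with high confidence. Only the verification contributes to the $\log T$ term. It must show that every arm inside the candidate beats every arm outside. Swapping one arm at a time is cheap, but it tests only one of $K(N-K)$ pairs. Swapping many arms tests many pairs, but the regret may come from a steep part of the reward function while the signal comes from a flat part.

We use the fact that the mean regret of $m$ random swaps equals the sum of the mean signals at $1,2,\dots,m$ swaps. HARV draws the number of swaps from a truncated harmonic law. Any regret it incurs then produces evidence that removes arms from the test.

Our contributions are as follows, with $M=\min\{K,N-K\}$.

1. We reduce the coefficient of $J\log T$ from $U^3K^2$ to $U\log(e\min\{U,M\})$. The factor $U^3$ remains only in a term independent of $T$. The general result, Theorem 9, needs only the ordering property.
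2. We prove a matching lower bound on this coefficient. We also show that the additive $U^3J$ term cannot be avoided, up to logarithmic factors.
3. We show that the same algorithm has gap-free regret $O(U^2\sqrt{NMT\log(NT)})$.

## 2 Related Works

The closest work is DART (Agarwal et al., 2021), whose model we adopt. The earlier CMAB-SM algorithm (Agarwal et al., 2022) has $\tilde O(K^{1/2}N^{1/3}T^{2/3})$ regret in a similar model. Wagde and Saha (2025) study the sample complexity of recovering the top $K$ arms under monotone aggregation. For sums of independent rewards, Rejwan and Mansour (2020) obtain logarithmic regret by combining Hadamard designs with the successive accepts and rejects of Bubeck et al. (2013). Our routine for finding a candidate is a variance-aware version of these accept-reject methods. Adversarial versions of the problem are studied by Bacchiocchi et al. (2026) for linear rewards and by Chen et al. (2021) for non-linear rewards.

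The ordering property makes the reward unimodal on the graph of single swaps. For Bernoulli rewards, OSUB (Combes and Proutiere, 2014) therefore has asymptotic coefficient $O(U\sum_{u\le K<v}1/(\theta_u-\theta_v))$, where $\theta_i$ is the mean of arm $i$. This is linear in $U$, but it pays for each pair of arms, and its finite-time remainder is a sum over all $\binom NK$ actions. The general theory of structured bandits (Graves and Lai, 1997) expresses the best coefficient of an instance as the value of an optimization problem over all actions. It does not evaluate that coefficient in terms of $U$, $K$ and the gaps.

Separating search from verification is due to Karnin (2016), who used it for best-arm identification. Moving a non-linearity constant to a lower-order term is familiar from logistic bandits (Faury et al., 2020). The new ingredients here are the harmonic verification design, its analysis, and the instances that show it is optimal.

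Table 1 compares the guarantees.

*Table 1: Orders of the bounds when $N\ge 2K$ and all gaps equal $\Delta$.*

| Result | Coefficient of $\log T$ | Gap-free regret |
|---|---|---|
| DART | $U^3K^2N/\Delta$ | $\tilde O(U^2K\sqrt{NKT})$ |
| OSUB on the swap graph | $UKN/\Delta$ | – |
| HARV (this paper) | $U\log(e\min\{U,K\})N/\Delta$ | $\tilde O(U^2\sqrt{NKT})$ |
| Lower bound (this paper) | $U\log(e\min\{U,K\})N/\Delta$ | – |

## 3 Problem Formulation

Let $1\le K<N$. Arm $i\in[N]$ has a reward $X_i\in[0,1]$ with mean $\theta_i$. The reward vector is i.i.d. across rounds, and its entries may be correlated. An action is a $K$-subset $S$ of $[N]$. Playing it reveals only $f(X_S)\in[0,1]$, where $f$ is unknown. We write $\mu(S)$ for the mean of this reward.

We assume that the optimal action is unique, and call it $S^*$. The regret over a known horizon $T$ is

$$R_T=\mathbb E\sum_{t=1}^T\big(\mu(S^*)-\mu(S_t)\big).$$

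We write $S+u$ and $S-u$ for adding and removing an arm. A *context* for distinct arms $u,v$ is a set $S$ of $K-1$ other arms. The corresponding *gain* is

$$g_S(u,v)=\mu(S+u)-\mu(S+v).$$

The assumptions of Agarwal et al. (2021) are the following.

**Assumption 1 (Symmetry).** The function $f$ is invariant under permutations of its arguments.

**Assumption 2 (Ordering).** Every gain $g_S(u,v)$ has the same sign (positive, zero or negative) as $\theta_u-\theta_v$.

**Assumption 3 (Bi-Lipschitz means).** Let $\operatorname{dist}(S,S')$ be the $\ell_1$ distance between $(\theta_i)_{i\in S}$ and $(\theta_i)_{i\in S'}$, minimized over orderings. For all actions $S,S'$,

$$\operatorname{dist}(S,S')/U\le|\mu(S)-\mu(S')|\le U\operatorname{dist}(S,S').$$

Let $\mathcal I(U)$ be the class of instances satisfying all three. For the analysis, label the arms so that $\theta_1\ge\dots\ge\theta_N$. Then $S^*=[K]$ and $\theta_K>\theta_{K+1}$. The gaps are $\Delta_i=\theta_i-\theta_{K+1}$ for $i\le K$ and $\Delta_i=\theta_K-\theta_i$ for $i>K$. We put $J=\sum_{i=1}^N1/\Delta_i$.

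Our upper bound uses quantities that are defined under Assumption 2 alone. Let $\underline g(u,v)$ and $\overline g(u,v)$ be the smallest and largest gains over all contexts, and set

$$d_i=\begin{cases}\underline g(i,K+1),&i\le K,\\ \underline g(K,i),&i>K,\end{cases}\qquad \kappa=\max_{u\le K<v}\frac{\overline g(u,v)}{\underline g(u,v)},$$

$$\Lambda=\log(e\min\{\kappa,M\}),\qquad H(\lambda)=\sum_{i=1}^N\frac1{\max\{d_i,\lambda\}},\qquad H=H(0).$$

Logarithms are natural. Note that $1\le\Lambda\le\kappa$ and $H\ge N$. Since $\operatorname{dist}(S+u,S+v)=|\theta_u-\theta_v|$, Assumption 3 implies

$$d_i\ge\Delta_i/U,\qquad \kappa\le U^2.\tag{2}$$

**Lemma 1.** Under Assumption 2 the following hold.

(a) Let $u,u',v$ be distinct with $\theta_u\ge\theta_{u'}$, and let $\sigma$ exchange $u$ and $u'$. For every context $S$ of $u,v$, we have $g_S(u,v)\ge g_{\sigma S}(u',v)$. Equivalently, $g_S(v,u)\le g_{\sigma S}(v,u')$.

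(b) For $u\le K<v$, we have $\max\{d_u,d_v\}\le\underline g(u,v)\le\overline g(u,v)\le\kappa(d_u+d_v)$.

(c) For $0\le\lambda\le1/M$, we have $NM\le4H(\lambda)$.

The proof is in Appendix B.

## 4 Lower Bounds on Top-$K$ Subset Selection

A policy, which may depend on $T$, is *consistent* on a class if $R_T=o(T^\gamma)$ for every $\gamma>0$ and every instance in the class.

**Theorem 2.** Let $U\ge1$, $0<\Delta\le1/(4M)$ and $U'=\max\{U,48\sqrt{(N-M)/M}\}$. There is an instance in $\mathcal I(U)$, with all gaps equal to $\Delta$, on which every policy consistent on $\mathcal I(U')$ satisfies

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac1{768}\,U\log(e\min\{U,M\})\,J.$$

For policies that are consistent without being told $U$, the theorem applies to all $N$, $K$ and $U$. It also applies to policies that are told $U$ whenever $U'=U$, for example when $N=2K$ and $U\ge48$.

*Proof outline.* We choose a reward function for which no number of swaps gives a good ratio of information to regret. Each alternative instance reverses the order of one pair of arms. The full proof is in Appendix A.1.

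**Theorem 3.** Let $U\ge1$, $N=2K\ge4$, $K\ge700\log(UK)$ and $0<\Delta\le1/(4UK)$. For every policy and every $T\ge U^2/\Delta^2$, some instance in $\mathcal I(U)$ with all gaps equal to $\Delta$ has

$$R_T\ge c\,\frac{U^3J}{\log(UK)},$$

where $c>0$ is universal.

*Proof outline.* The reward is steep near the optimum and flat elsewhere. A moment bound shows that the agent needs a long time to reach the steep region. The full proof is in Appendix A.2.

## 5 Proposed HARV Algorithm

HARV alternates between two routines, FIND and VERIFY. Both work in phases with an accuracy $\epsilon$ that is halved after each phase. In both, $n$ is the number of active arms at the start of the phase, and $L\ge1$ is a confidence parameter.

> **Algorithm 1: HARV$(N,K,T)$**
>
> Set $L_T=2\log(2NT)$. For stages $j=0,1,\dots$, with $T_j=(2N)^{2^j}$, do the following until round $T$.
> 1. Run a fresh FIND$(4\log T_j)$ for at most $T_j$ rounds. If it returns nothing, go to the next stage.
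> 2. Let $A$ be the returned set. Unless the stored copy of VERIFY has candidate $A$, store a fresh copy of VERIFY$(A,L_T)$ in its place.
> 3. Advance the stored copy by at most $\lceil T_jL_T\rceil$ steps. If it certifies $A$, play $A$ in all remaining rounds.

FIND keeps a set $F$ of accepted arms and a set $V$ of active arms.

> **Algorithm 2: FIND$(L)$**
>
> Start with $F=\emptyset$, $V=[N]$ and $\epsilon=1$. Repeat the following phase.
> 1. Set $n=|V|$, $k=K-|F|$, $w=k(n-k)/n^2$, $B=L/\epsilon$, and $\Phi(i)=0$ for $i\in V$.
> 2. For $\lceil L/(w\epsilon^2)\rceil$ rounds, draw a uniform $k$-subset $S$ of $V$, play $F\cup S$ and observe $r$. Add $r(\mathbf 1\{i\in S\}-k/n)$ to each $\Phi(i)$.
> 3. Let $\Phi_{(1)}\ge\dots\ge\Phi_{(n)}$ be the sorted scores. Move every $i$ with $\Phi(i)>\Phi_{(k+1)}+6B$ from $V$ to $F$. Delete from $V$ every $i$ with $\Phi(i)<\Phi_{(k)}-6B$.
> 4. If $F$ or $F\cup V$ has exactly $K$ arms, return that set. Otherwise halve $\epsilon$.

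VERIFY keeps active sets $P\subseteq A$ and $Q\subseteq[N]\setminus A$. At each step, write

$$a=|P|,\qquad b=|Q|,\qquad m=\lceil\min\{a,b\}/2\rceil,\qquad w=m^2/(ab).$$

A *random $k$-swap* is the action obtained from $A$ by replacing a uniform $k$-subset of $P$ with an independent uniform $k$-subset of $Q$. For a parameter $h\ge1$, the level $k\in[m]$ is drawn from the law

$$\pi_k=\frac{\mathbf 1\{k>me^{-h}\}}{4hk}\quad(k<m),\qquad \pi_m=1-\sum_{k<m}\pi_k.\tag{3}$$

We have $\pi_m\ge1/2$, because $\sum_{me^{-h}<k\le m}1/k\le1+h$.

A *step* draws $k$ and plays three actions: the candidate $A$, a random $(k-1)$-swap $S^+$, and a random $k$-swap $S^-$. From their rewards $r^0,r^+,r^-$ it computes, for $u\in P$ and $v\in Q$,

$$z(u,v)=mk\left(\frac{r^+\mathbf 1\{u\in S^+,\,v\notin S^+\}}{(a-k+1)(b-k+1)}-\frac{r^-\mathbf 1\{u\notin S^-,\,v\in S^-\}}{k^2}\right),$$

$$y(u)=\frac1m\sum_{v'\in Q}z(u,v'),\qquad y(v)=\frac1m\sum_{u'\in P}z(u',v).$$

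The statistic $z$ compares an inside arm with an outside arm. The statistic $y$ compares arms on the same side. A counter $D$ estimates the regret and raises $h$ when necessary.

> **Algorithm 3: VERIFY$(A,L)$**
>
> Start with $P=A$, $Q=[N]\setminus A$ and $\epsilon=1/M$. At the start of each phase, set $n=|P|+|Q|$, $B=L/\epsilon$, $h=1$ and $\beta_P=\beta_Q=B$, and reset $Z,Y,D,W$ to zero. Repeat the following.
> 1. Perform a step. Add $z$ to $Z$, $y$ to $Y$, $r^0-r^-$ to $D$, and $w$ to $W$. Add $2\epsilon m/a$ to $\beta_P$ and $2\epsilon m/b$ to $\beta_Q$.
> 2. If $D>1000\,hnB$, double $h$.
> 3. If $Z(u,v)>5B$ for all $(u,v)\in P\times Q$, certify $A$ and stop.
> 4. Simultaneously remove
>    - each $u\in P$ with $\min_{v\in Q}Z(u,v)>15B$ or $Y(u)-\min_PY>2\beta_P$;
>    - each $v\in Q$ with $\min_{u\in P}Z(u,v)>15B$ or $Y(v)-\min_QY>2\beta_Q$.
>
>    If $P$ or $Q$ is now empty, certify $A$ and stop.
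> 5. If $W\ge L/\epsilon^2$, halve $\epsilon$ and start a new phase.

The table $Z$ dominates the computation. HARV uses $O(K(N-K))$ space and time per round, compared with $\tilde O(N)$ for DART.

## 6 Regret Analysis

This section uses only Assumption 2. A round of FIND is also called a step. The *cost* of a step is its expected regret given the history before it. We regard a step that is cut off by the horizon as completed. Then $R_T$ is at most the expected total cost, including the regret of any rounds after certification.

The *error* of a running sum is the absolute difference between that sum and the sum of the conditional means of its increments. A phase is *accurate* if, after each of its steps, the following bounds hold for the arms active in that step.

- In FIND, each $\Phi(i)$ has error at most $3B$.
- In VERIFY, the errors of $Z(u,v)$, $Y(u)$, $Y(v)$ and $D$ are at most $5B$, $\beta_P$, $\beta_Q$ and $5nB$, respectively.

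### 6.1 Regret from finding a candidate

**Lemma 4.** A phase of FIND has at most $4nL/\epsilon^2$ steps. Given the past, it is accurate with probability at least $1-2Ne^{-L}$. If all phases are accurate, then FIND can return only $S^*$, and in each phase:

- every active arm has $d_i\le36\epsilon$;
- each step costs at most $72\kappa M\epsilon$;
- the total cost is at most $144\kappa nB$.

*Proof sketch.* The signal and the variance of a score both scale with $w$, while an action makes $nw$ wrong choices on average. The factor $w$ cancels from the cost. See Appendix C.

### 6.2 Signal and regret of one verification step

Let $\zeta(u,v)$, $\eta(i)$ and $\rho$ be the conditional means of $z(u,v)$, $y(i)$ and $r^0-r^-$. Let $s_k(u,v)$ be the mean of $g_S(u,v)$, where $S$ is obtained from $A-u$ by replacing $k-1$ uniform arms of $P-u$ with $k-1$ uniform arms of $Q-v$.

**Lemma 5.** For any candidate $A$,

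$$\zeta(u,v)=\frac m{ab}\sum_{k=1}^m k\pi_k\,s_k(u,v).\tag{4}$$

Among the active arms, $\zeta(u,v)$ and $\eta(u)$ are non-decreasing in $\theta_u$, while $\zeta(u,v)$ and $\eta(v)$ are non-increasing in $\theta_v$. Moreover, $|z|\le M$ and $|y|\le1$. The conditional second moments of $z(u,v)$, $y(u)$ and $y(v)$ are at most $2w$, $2m/a$ and $2m/b$, respectively.

These moment bounds do not depend on $h$. The next lemma bounds the regret of a step by its total signal,

$$\Gamma=\frac1m\sum_{u\in P}\sum_{v\in Q}\zeta(u,v).$$

**Lemma 6.** If $A=S^*$, a step costs at most $2\rho$. If also $h\ge\Lambda$, then $\rho\le4h\Gamma$.

*Proof sketch.* The regret of a random $m$-swap telescopes into the signals of levels $1,\dots,m$. The harmonic weights cover the levels above $me^{-h}$. There are so few remaining levels that the signal at level $m$ pays for them. Both lemmas are proved in Appendix D.

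### 6.3 Regret from verifying a candidate

**Lemma 7.** A phase of VERIFY has at most $4nL/\epsilon^2$ steps. Given the past, it is accurate with probability at least $1-2N^2e^{-L}$. Suppose that all phases of a copy are accurate.

(a) If $A\ne S^*$, the copy never certifies $A$.

(b) If $A=S^*$, then arms $K$ and $K+1$ remain active until certification. In each phase after the first, every active arm has $d_i\le80\epsilon$, and each step costs at most $320\kappa M\epsilon$.

**Lemma 8.** If $A=S^*$ and all phases of the copy are accurate, each phase costs at most $4020\Lambda nB$.

*Proof sketch.* We divide $\Gamma$ among the active arms. An arm is removed when its accumulated share exceeds its confidence width, so the sum of $\Gamma$ over a phase is $O(nB)$. Lemma 6 then keeps $h$ below $2\Lambda$. Both lemmas are proved in Appendix E.

Combining the two routines gives our main result.

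**Theorem 9.** There is a universal constant $C$ such that, under Assumption 2, HARV satisfies

$$R_T\le C\big(\Lambda H\log T+\kappa H\log H\big).\tag{5}$$

It also satisfies, simultaneously for all $\lambda>0$,

$$R_T\le C\kappa\big(H(\lambda)\log(NT)+M\lambda T\big).\tag{6}$$

In particular, on $\mathcal I(U)$,

$$R_T=O\big(U\log(e\min\{U,M\})\,J\log T+U^3J\log(UJ)\big)\tag{7}$$

and

$$R_T=O\big(U^2\sqrt{NMT\log(NT)}\big).\tag{8}$$

*Proof sketch.* We sum the phase costs arm by arm. Once $T_j$ exceeds a polynomial in $H$, a stage ends in certification with high probability. Thus FIND only needs a confidence parameter of order $\log H$. The full proof is in Appendix F.

**Remark.** The sum in (1) runs over suboptimal arms, whereas $J$ includes all arms. Since $J\le(K+1)\sum_{i>K}1/\Delta_i$, the coefficient of $\log T$ in (7) improves on $U^3K^2\sum_{i>K}1/\Delta_i$ for every gap profile. The improvement is at least of order $U^2K/\log(e\min\{U,M\})$. For equal gaps and $N\ge2K$ it is $K$ times larger.

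## 7 Conclusion

For non-linear top-$K$ selection with joint-reward feedback, the best coefficient of $J\log T$ that holds uniformly over $\mathcal I(U)$ is $\Theta(U\log(e\min\{U,K,N-K\}))$ when $U$ is unknown. HARV attains it in polynomial time, with an additive term of order $U^3J$ up to a logarithm. This optimality is in the worst case over instances, and particular instances can admit a smaller coefficient. We have not optimized the numerical constants. Whether $O(N)$ space suffices for the same guarantee remains open.

## Appendix A. Lower Bounds

We first explain how to turn a table of means into an instance. Suppose that all $\theta_i\in[1/4,1/2]$ and that $\mu(S)$ depends only on the multiset $(\theta_i)_{i\in S}$. Let $X_i=\theta_i+\delta(\xi_i-1/2)$, where the $\xi_i$ are independent and uniform on $[0,1)$. For small $\delta>0$, the value of $X_i$ determines both $\theta_i$ and $\xi_i$. Hence

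$$f(X_S)=\mathbf 1\Big\{\Big(\sum_{i\in S}\xi_i\Big)\bmod 1<\mu(S)\Big\}$$

defines a symmetric function, and the joint reward is Bernoulli with mean $\mu(S)$.

All action means below lie in $[1/4,3/4]$. For two such Bernoulli laws, both the KL divergence and the $\chi^2$ divergence are at most $16/3$ times the squared difference of the means.

### A.1 Proof of Theorem 2

**The regret profile.** Put $d=\Delta/U$, $M'=N-M$, $q=\min\{M,\sqrt U\}$ and $\ell=1+\log q\le q$. Let $\psi(z)=1$ for $z\le1$ and $\psi(z)=(1+\log z)/z$ for $z\ge1$. Define

$$\phi(x)=\frac{\psi(qx/M)}{\psi(q)},\qquad G(x)=\int_0^x\phi(x')\,dx'.$$

The function $\phi$ is non-increasing, is constant on $(-\infty,1]$, and lies in $[1,q]$ for $x\le M$. Also, $x\phi(x)$ is non-decreasing. For integers $1\le k\le M$ we have

$$\phi(k-2)\le3\phi(k),\qquad k\phi(k)\le G(k),\qquad k^2\phi(k)^2\le\frac{2M}{\ell}G(k).\tag{9}$$

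The first two inequalities follow from the monotonicity properties. For the third, $\int_0^z\psi$ equals $z$ on $[0,1]$ and equals $\frac12+\frac12(1+\log z)^2$ for $z\ge1$. In both cases it is at least $z^2\psi(z)^2/2$. Substitute $z=qk/M$ and use $q\psi(q)=\ell$.

**The base instance.** Let $\theta_i=1/4+\Delta\mathbf 1\{i\le K\}$ and $k(S)=|S\setminus S^*|$. Set

$$\mu(S)=1/2-d\,G(k(S)).$$

Here $\operatorname{dist}(S,S')=\Delta|k(S)-k(S')|$. Since $1\le\phi\le q\le U$, this instance is in $\mathcal I(U)$, and $dG(M)\le1/4$.

**The alternatives.** Fix $u\le K<v$, and let $\alpha=\frac1{4q}\sqrt{M/M'}\le\frac14$. Give rank 3 to the arms of $S^*-u$, rank 2 to $v$, rank 1 to $u$, and rank 0 to all other arms. Set $\theta'_i=1/4+\Delta'\operatorname{rank}(i)$, where $\Delta'=dq/U'$.

Let $n_0(S)$ count the arms of rank 0 in $S$. Define $x(S)=n_0(S)+\chi(S)$ by the following table.

| $S\cap\{u,v\}$ | $\{u\}$ | $\{v\}$ | $\emptyset$ | $\{u,v\}$ |
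|---|---|---|---|---|
| $\chi(S)$ | $0$ | $-\alpha$ | $-2\alpha$ | $1-3\alpha$ |
| $k(S)-x(S)$ | $0$ | $1+\alpha$ | $2\alpha$ | $3\alpha$ |

The alternative has means $\mu_{uv}(S)=1/2-d\,G(x(S))$. They lie in $[1/4,3/4]$ because $-2\alpha\le x(S)\le M$.

Replacing an arm by one of equal rank leaves $x$ unchanged. Replacing it by one of higher rank decreases $x$ by one of

$$1,\quad \alpha,\quad 2\alpha,\quad 3\alpha,\quad 1-\alpha,\quad 1-2\alpha,\quad 1-3\alpha.$$

All these numbers lie in $(0,1]$, so Assumption 2 holds.

To check Assumption 3, take two actions $S,S'$. Let $t$ be half the $\ell_1$ distance between their vectors of rank counts, and put $\delta_x=|x(S)-x(S')|$. Then

$$\Delta't\le\operatorname{dist}(S,S')\le3\Delta't,\qquad \delta_x\le t.$$

Suppose $t\ge1$. The four values of $\chi$ are at least $\alpha$ apart modulo 1, so $\delta_x\ge\alpha$. It follows that

$$t\le|n_0(S)-n_0(S')|+2\le\delta_x+3\le4\delta_x/\alpha.$$

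Thus $d\alpha t/4\le|\mu_{uv}(S)-\mu_{uv}(S')|\le dqt$. The ratio of this difference to $\operatorname{dist}(S,S')$ lies in $[\alpha U'/(12q),\,U']$. Since $U'^2\ge48q^2\sqrt{M'/M}=12q/\alpha$, the alternative belongs to $\mathcal I(U')$.

**Information and regret.** We have $\mu_{uv}(S^*)=\mu(S^*)$, and $S^*$ is suboptimal under $\mu_{uv}$. Fix an action $S$ with $k=k(S)\ge1$, and draw $(u,v)$ uniformly. The case $S\cap\{u,v\}=\{v\}$ has probability $k^2/(MM')$. The cases $\emptyset$ and $\{u,v\}$ each have probability at most $k/M$. By (9) and $\phi\le q$,

$$\begin{aligned}\mathbb E_{u,v}\big(\mu(S)-\mu_{uv}(S)\big)^2&\le9d^2\phi(k)^2\Big(\frac{25k^2}{16MM'}+\frac{13\alpha^2k}M\Big)\\&\le9d^2\Big(\frac{25}{8\ell}+\frac{13}{16q}\Big)\frac{G(k)}{M'}\le\frac{36d^2G(k)}{\ell M'}.\end{aligned}$$

The average KL divergence of one play is therefore at most $192d/(\ell M')$ times its regret. By the chain rule, the laws of the histories satisfy

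$$\mathbb E_{u,v}\operatorname{KL}(\mathbb P,\mathbb P_{uv})\le\frac{192d}{\ell M'}R_T.$$

Let $\mathcal E$ be the event that $S^*$ is played at most $T/2$ times. By consistency, $\mathbb P(\mathcal E)+\mathbb P_{uv}(\mathcal E^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that this sum is at least $\frac12\exp(-\operatorname{KL}(\mathbb P,\mathbb P_{uv}))$. So each divergence is at least $(1-o(1))\log T$. The theorem follows from $M'\ge N/2$, $J=N/\Delta$ and $\ell\ge\frac12\log(e\min\{U,M\})$. ∎

### A.2 Proof of Theorem 3

Put $d=\Delta/U$, $p=\lceil40\log(UK)\rceil$ and $\tau=\lfloor1/(100pd^2)\rfloor$. The hypotheses give $p\le K/16$ and $1/(200pd^2)\le\tau\le T$.

Split the arms into $K$ pairs. Let $\omega$ contain one arm from each pair, chosen independently and uniformly. Write $o(S)=|S\cap\omega|$. Set $\theta_i=1/4+\Delta\mathbf 1\{i\in\omega\}$ and

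$$\mu_\omega(S)=\tfrac12+d\,o(S)+d(U^2-1)\big(o(S)-7K/8\big)_+.$$

The increments in $o$ lie in $[\Delta/U,U\Delta]$, so this instance is in $\mathcal I(U)$. Let $\mathbb P$ be the joint law of $\omega$ and the first $\tau$ rounds. Let $\mathbb P_1$ be the corresponding law when the last term of $\mu_\omega$ is deleted.

**The steep region is rarely visited under $\mathbb P_1$.** Fix $t\le\tau$. For pair $l$, set $c_l=1$ if $S_t$ contains only the arm of that pair that is in $\omega$. Set $c_l=0$ if it contains only the other arm, and $c_l=1/2$ otherwise. Then $\sum_lc_l=o(S_t)$.

For a set $E$ of $p$ pairs, let $c_E=\prod_{l\in E}c_l$. Define $\mathbb P_0$ from $\mathbb P_1$ by also deleting the contribution of the pairs in $E$ to the means. Under $\mathbb P_0$, the choices in those pairs are independent of the history, so $\mathbb E_0c_E=2^{-p}$. The means under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $dp$. Conditioning round by round gives

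$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\le\Big(1+\frac{16}3d^2p^2\Big)^\tau\le e^{4p/75}.$$

By Cauchy–Schwarz and $c_E^2\le c_E$, we get $\mathbb E_1c_E\le(2^{-1/2}e^{2/75})^p$.

Now draw $E$ uniformly, one pair at a time. If $o(S_t)>7K/8$, each new factor has conditional mean at least $(o(S_t)-p)/K\ge13/16$. The average of $c_E$ over $E$ is then at least $(13/16)^p$. Consequently,

$$\mathbb P_1\big(o(S_t)>7K/8\big)\le\Big(\frac{16}{13}\,2^{-1/2}e^{2/75}\Big)^p\le0.9^p\le(UK)^{-4}.$$

**Transfer to $\mathbb P$.** The means under $\mathbb P$ and $\mathbb P_1$ differ only when $o(S_t)>7K/8$, and then by at most $dU^2K/8$. Hence

$$\operatorname{KL}(\mathbb P_1,\mathbb P)\le\tau(UK)^{-4}\cdot\frac{16}3\Big(\frac{dU^2K}8\Big)^2\le\frac1{1200}.$$

Pinsker's inequality gives $\mathbb P(o(S_t)\le7K/8)\ge1/2$ for every $t\le\tau$. Each such round has regret at least $dU^2K/8$. The regret averaged over $\omega$ is therefore at least

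$$\frac{\tau dU^2K}{16}\ge\frac{U^3K}{3200\,p\,\Delta}.$$

Since $J=2K/\Delta$, this proves the theorem. ∎

## Appendix B. Proof of Lemma 1

(a) The set $\sigma(S+u)=\sigma S+u'$ either equals $S+u$ or is obtained from it by replacing $u$ with $u'$. The set $\sigma(S+v)=\sigma S+v$ either equals $S+v$ or is obtained from it by replacing $u'$ with $u$. By Assumption 2, the first change cannot raise $\mu$ and the second cannot lower it.

(b) The map $\sigma$ is a bijection between contexts. By (a), $\underline g$ and $\overline g$ are thus non-decreasing in the mean of their first arm and non-increasing in the mean of their second. This gives the lower bound.

The upper bound is immediate if $u=K$. Otherwise, pass from $S+v$ to $S+u$ through an intermediate action. Use $S+K$ if $K\notin S$, and use $S-K+u+v$ if $K\in S$. In both cases the two gains are a $(u,K)$ gain and a $(K,v)$ gain. Hence

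$$g_S(u,v)\le\overline g(u,K)+\overline g(K,v)\le\overline g(u,K+1)+\overline g(K,v)\le\kappa(d_u+d_v).$$

(c) Let $E$ be the larger of $S^*$ and its complement. Match any $M$ arms of $E$ with the $M$ arms on the other side, and perform these swaps one at a time starting from $S^*$. By (b), the mean falls by at least the sum of $d_i$ over the chosen arms of $E$. That sum is therefore at most 1.

It follows that the average of $\max\{d_i,\lambda\}$ over $E$ is at most $2/M$. Jensen's inequality gives $H(\lambda)\ge|E|M/2\ge NM/4$. ∎

## Appendix C. Proof of Lemma 4

We use a standard Freedman-type inequality.

**Lemma 10.** Let $x_t$ be adapted, with $|x_t|\le1/\epsilon$ and conditional mean $\bar x_t$. Suppose its conditional second moment is at most a predictable quantity $\nu_t$. With probability at least $1-2e^{-L}$, for all $t$,

$$\Big|\sum_{t'\le t}(x_{t'}-\bar x_{t'})\Big|\le\epsilon\sum_{t'\le t}\nu_{t'}+\frac L\epsilon.$$

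*Proof.* We have $e^x\le1+x+x^2$ for $|x|\le1$. So for either sign, $\exp\big(\pm\epsilon\sum(x_{t'}-\bar x_{t'})-\epsilon^2\sum\nu_{t'}\big)$ is a non-negative supermartingale. Apply Ville's maximal inequality. ∎

**Length and accuracy.** In FIND we always have $1\le k\le n-1$, so $w\ge1/(2n)$. The length $\tau$ of a full phase satisfies $L/\epsilon^2\le w\tau\le2L/\epsilon^2$. In particular, $\tau\le4nL/\epsilon^2$. Each score increment is at most 1 in absolute value and has second moment at most $w$. Lemma 10 and a union bound give the claim on accuracy.

**Correctness.** For active arms $u,v$, the mean increment of $\Phi(u)-\Phi(v)$ equals $\frac{k(n-k)}{n(n-1)}\ge w$ times an average of gains $g_S(u,v)$. Mean scores are thus ordered as the $\theta_i$ are.

Suppose all earlier decisions were correct, so that exactly $k$ active arms are optimal. In an accurate phase, an accepted arm has a strictly larger mean score than $n-k$ active arms, so it is optimal. Likewise, a deleted arm is suboptimal.

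**Surviving arms.** If FIND continues, then both optimal and suboptimal arms survive. For any surviving $u\le K<v$,

$$\Phi(u)-\Phi(v)\le(\Phi_{(k+1)}+6B)-(\Phi_{(k)}-6B)\le12B.$$

By accuracy, $w\tau\,\underline g(u,v)\le18B$. Lemma 1(b) gives $d_u,d_v\le18\epsilon$. After $\epsilon$ is halved, this is the claimed bound. In the first phase the bound holds because $d_i\le1$.

**Cost.** An action contains on average $k(n-k)/n=nw\le M$ suboptimal arms. By Lemma 1(b), replacing one of them with a missing optimal arm gains at most $72\kappa\epsilon$. So a step costs at most $72\kappa\epsilon nw$, and a phase costs at most $144\kappa nB$. ∎

## Appendix D. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Condition on the level $k$. The two indicators in $z(u,v)$ have probabilities

$$\frac{(a-k+1)(b-k+1)}{ab}\qquad\text{and}\qquad\frac{k^2}{ab}.$$

Given the respective events, $S^+$ and $S^-$ are distributed as $S+u$ and $S+v$, where $S$ is the random context defining $s_k(u,v)$. So $z(u,v)$ has mean $mk\,s_k(u,v)/(ab)$. Averaging over $k$ gives (4).

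Exchanging two arms of $P$, or two arms of $Q$, carries the context law of one pair to that of the other. Lemma 1(a) thus gives the stated monotonicity for $s_k$, and hence for $\zeta$ and $\eta$.

Since $k\le m$, both $a-k+1$ and $b-k+1$ are at least $k$. Thus $|z|\le m/k\le M$. The square of a difference of non-negative numbers is at most the sum of their squares, so

$$\mathbb E[z(u,v)^2\mid k]\le\frac{m^2k^2}{ab}\Big(\frac1{(a-k+1)(b-k+1)}+\frac1{k^2}\Big)\le2w.$$

Summing the definition of $z$ over $v$ gives

$$y(u)=\frac{k}{a-k+1}\,r^+\mathbf 1\{u\in S^+\}-r^-\mathbf 1\{u\notin S^-\}.$$

Hence $|y(u)|\le1$ and $\mathbb E[y(u)^2\mid k]\le2k/a\le2m/a$. The calculation for $y(v)$ is symmetric. ∎

**Proof of Lemma 6.** Let $G_k$ be the mean regret of a random $k$-swap. Let $\bar s_k\ge0$ be the average of $s_k(u,v)$ over $P\times Q$.

Draw $(u,v)$ uniformly, and then draw the context $S$ defining $s_k(u,v)$. Then $S+u$ is a random $(k-1)$-swap and $S+v$ is a random $k$-swap. Therefore

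$$G_k-G_{k-1}=\bar s_k,\qquad G_0=0.$$

It follows that $\rho=\sum_k\pi_kG_k\le G_m$, and that the cost is $\sum_k\pi_k(G_{k-1}+G_k)\le2\rho$.

Now let $h\ge\Lambda$. If $\kappa>M$, there is no level $k\le me^{-h}$. If $\kappa\le M$, there are at most $m/\kappa$ such levels, and each has $\bar s_k\le\kappa\bar s_m$. In both cases these levels contribute at most $m\bar s_m$ to $G_m$. Using (3), $\pi_m\ge1/2$ and (4),

$$G_m\le2m\bar s_m+\sum_{me^{-h}<k<m}\bar s_k\le4h\sum_{k=1}^mk\pi_k\bar s_k=4h\Gamma.\qquad∎$$

## Appendix E. Proofs of Lemmas 7 and 8

Sums over $t$ run over the steps of one phase, which may be unfinished.

**Proof of Lemma 7.** Since $w\le1$, we always have $W\le2L/\epsilon^2$. Also, $m=wab/m\le2w\max\{a,b\}\le2wn$. Hence

$$\#\{\text{steps}\}\le\sum_tm_t\le4nL/\epsilon^2.\tag{10}$$

Apply Lemma 10 to each of the at most $K(N-K)+N+1\le N^2$ running sums, with increments set to zero once an arm involved is removed. The range condition holds because $\epsilon\le1/M$. Pausing a copy does not affect the conditional moments of its steps.

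By Lemma 5, the resulting error bounds are $2\epsilon W+B\le5B$ for $Z$, and $\beta_P$ or $\beta_Q$ for $Y$. For $D$, (10) gives the bound $4nB+B\le5nB$. This proves the claim on accuracy.

Let $u_0$ have the smallest mean in $A$, and let $v_0$ have the largest mean outside $A$. If $A=S^*$, take $u_0=K$ and $v_0=K+1$. By Lemma 5, these arms minimize $\eta$ on their respective sides at every step in which they are active. In accurate phases, the tests on $Y$ therefore never remove them.

(a) If $A\ne S^*$, then $\theta_{u_0}<\theta_{v_0}$. So $\zeta(u_0,v_0)\le0$ at every step, and $Z(u_0,v_0)\le5B$. Line 3 never certifies, and the tests on $Z$ remove neither arm. Hence $P$ and $Q$ stay non-empty.

(b) Suppose that $Z(K,v)>15B$ for all $v\in Q$. By accuracy and monotonicity, $\sum_t\zeta_t(u,v)>10B$ for all active pairs. Then every $Z(u,v)$ exceeds $5B$, and line 3 has already certified $A$. So line 4 never removes $K$. The same argument applies to $K+1$.

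Whenever an arm $v\in Q$ survives line 4, some $u$ active in that step has $Z(u,v)\le15B$. A symmetric statement holds for a surviving $u\in P$. Accuracy and monotonicity give, for the sums up to that step,

$$\sum_t\zeta_t(K,v)\le20B\quad\text{and}\quad\sum_t\zeta_t(u,K+1)\le20B,\quad\text{respectively.}\tag{11}$$

By (4) and $\pi_m\ge1/2$, we have $\zeta(K,v)\ge wd_v/2$ and $\zeta(u,K+1)\ge wd_u/2$. At the end of a phase $W\ge L/\epsilon^2$, so every survivor has $d_i\le40\epsilon$. In terms of the next phase's accuracy, this reads $d_i\le80\epsilon$.

In that next phase, each of $S^+$ and $S^-$ differs from $S^*$ by at most $M$ swaps of active arms. By Lemma 1(b), each swap loses at most $160\kappa\epsilon$. This gives the bound on the cost of a step. ∎

**Proof of Lemma 8.** We first show that

$$\sum_t\Gamma_t\le111nB.\tag{12}$$

We have $\Gamma=\sum_{u\in P}\eta(u)=\sum_{v\in Q}\eta(v)$. If $a\le b$, then $a\le2m$, so $a\eta(K)\le2\sum_{v\in Q}\zeta(K,v)$. If $b\le a$, then similarly $b\eta(K+1)\le2\sum_{u\in P}\zeta(u,K+1)$. In either case,

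$$\Gamma\le\sum_{u\in P}\Big([\eta(u)-\eta(K)]+2\zeta(u,K+1)\Big)+\sum_{v\in Q}\Big([\eta(v)-\eta(K+1)]+2\zeta(K,v)\Big).\tag{13}$$

Here every bracketed difference and every $\zeta$ lies in $[0,1]$.

Fix an arm $u\in S^*$ that is active in the phase, and sum its terms over the steps in which it is active. It survived line 4 after each of these steps except possibly the last. By (11) and $B\ge1$, its terms $2\zeta(u,K+1)$ total at most $42B$.

Survival also gives $Y(u)-Y(K)\le2\beta_P$. By accuracy, the accumulated difference $\eta(u)-\eta(K)$ is then at most $4\beta_P$. Including the last step, the bracketed terms of $u$ total at most

$$5B+8\epsilon\sum_{t:\,u\in P_t}\frac{m_t}{a_t}.$$

The same bounds hold for arms of $Q$, with $b_t$ in place of $a_t$. Summing (13) and using (10),

$$\sum_t\Gamma_t\le47nB+16\epsilon\sum_tm_t\le111nB.$$

This proves (12).

Next we bound $h$. A step increases $D$ by at most 1, so by induction $D\le1000hnB$ after every execution of line 2. Let $h_*$ be the least power of two that is at least $\Lambda$. Then $h_*\le2\Lambda$.

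If $h$ reaches $h_*$, then at that moment $D\le500h_*nB+1$. This includes the case $h_*=1$, where $D=0$ at the start of the phase. While $h=h_*$, Lemma 6 and (12) bound the further sum of the $\rho_t$ by $444h_*nB$. Accuracy at the two endpoints gives

$$D\le500h_*nB+1+444h_*nB+10nB<1000h_*nB.$$

So $h$ never exceeds $h_*$. Finally, $\sum_t\rho_t\le D+5nB\le1005h_*nB$. By Lemma 6, the cost is at most twice this, and hence at most $4020\Lambda nB$. ∎

## Appendix F. Proof of Theorem 9

Bound (6) is trivial for $\lambda>1/M$, so fix $0\le\lambda\le1/M$.

**Summing over phases.** Consider a run of FIND, or a copy of VERIFY with candidate $S^*$, in which all phases are accurate. By Lemmas 4 and 7, arm $i$ is active only when $\epsilon\ge d_i/80$, except possibly in the first phase of VERIFY. That phase has $n/\epsilon=NM\le4H(\lambda)$ by Lemma 1(c). Summing a geometric series for each arm gives

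$$\sum_{\text{phases with }\epsilon\ge\lambda}\frac n\epsilon\le164H(\lambda).\tag{14}$$

Taking $\lambda=0$, the total number of steps of the run or copy is at most

$$\sum_{\text{phases}}\frac{4nL}{\epsilon^2}\le4L(164H)^2.\tag{15}$$

**Failure events.** Let $\mathcal V$ be the event that every phase of every copy of VERIFY is accurate. At most $T$ such phases contain a step, so

$$\mathbb P(\mathcal V^c)\le2N^2Te^{-L_T}=\frac1{2T}.$$

This event contributes $O(1)$ to the expected cost. On $\mathcal V$, only $S^*$ can be certified, so the rounds after certification cost nothing.

Call stage $j$ *bad* if it is reached and its run of FIND has an inaccurate phase. Call the other reached stages *good*. Stage $j$ is bad with probability at most $2NT_j\cdot T_j^{-4}\le T_j^{-2}$. Before certification, a stage lasts at most $T_j+3\lceil T_jL_T\rceil\le7T_jL_T$ rounds. Since $\sum_j1/T_j<1$, bad stages contribute at most $7L_T$ in expectation.

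**Good stages.** A good stage can return only $S^*$. A stored copy with candidate $S^*$ can be replaced only in a bad stage. The expected number of copies with candidate $S^*$ is therefore at most $1+\sum_jT_j^{-2}\le2$.

On $\mathcal V$, the cost of the good stages has three parts.

1. By Lemma 8 and (14), the phases with $\epsilon\ge\lambda$ of each such copy cost $O(\Lambda H(\lambda)L_T)$.
2. By Lemma 4 and (14), the phases with $\epsilon\ge\lambda$ of FIND in stage $j$ cost $O(\kappa H(\lambda)\log T_j)$.
3. A phase with $\epsilon<\lambda$ is not the first phase of either routine. By Lemmas 4 and 7, each of its steps costs at most $320\kappa M\lambda$.

Writing $\Sigma=\mathbb E\big[\mathbf 1_{\mathcal V}\sum_{j\text{ reached}}\log T_j\big]$, we obtain

$$R_T=O\big(\Lambda H(\lambda)L_T+\kappa H(\lambda)\Sigma+\kappa M\lambda T\big).\tag{16}$$

**Proof of (6).** A stage that ends without certification uses at least $T_j$ rounds. So every reached stage has $T_j\le\max\{2N,T^2\}$. As $\log T_j$ doubles with $j$, we get $\Sigma=O(\log(NT))$. Now use (16) and $\Lambda\le\kappa$.

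**Proof of (5).** Choose a universal constant $C_0$ such that $x>16(164H)^2\log x$ whenever $x\ge C_0H^3$. Let $j_0$ be the first index with $T_{j_0}\ge C_0H^3$. Since $H\ge N\ge2$, we have $\log T_{j_0}=O(\log H)$.

On $\mathcal V$, any good stage $j\ge j_0$ is the last stage. Indeed, by (15), FIND returns $S^*$ and VERIFY certifies it within their budgets, unless the horizon ends first. So on $\mathcal V$, a stage $j+1>j_0$ is reached only if stage $j$ is bad. Hence

$$\Sigma\le2\log T_{j_0}+\sum_{j\ge j_0}T_j^{-2}\log T_{j+1}=O(\log H).$$

Take $\lambda=0$ in (16). The term $\Lambda H\log(2N)$ is $O(\kappa H\log H)$, and (5) follows.

**Proof of (7) and (8).** By (2), we have $H\le UJ$, $\kappa\le U^2$ and $\Lambda\le2\log(e\min\{U,M\})$. So (5) gives (7). For (8), use $H(\lambda)\le N/\lambda$ in (6) and take $\lambda=\sqrt{N\log(NT)/(MT)}$. ∎
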